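# Phase transition in 3-way contingency tables: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\times n\times n$ tables with plane sums $(Bn^2,n^2,\dots,n^2)$ in each direction. Alexandr et al. found that, under the geometric sampling scheme, the maximum-likelihood expected table changes abruptly at $B_c=1/(2^{2/3}-1)$. Its corner entry stays bounded for $B<B_c$ and has order $n^2$ for $B>B_c$.

This note proves their theorem without any a priori estimates. Once the rescaled corner entry is taken as an extra unknown, the likelihood equations are nonsingular at $n=\infty$. One application of the implicit function theorem then gives both regimes with all their error terms, and shows that each entry has a convergent expansion in powers of $1/n$.

## 1 Introduction

A table of independent geometric variables with additive parameters becomes uniform when it is conditioned on its margins. The expected table of the best-fitting such model is therefore a basic tool for studying uniformly random contingency tables. Alexandr et al. (2024, Theorem 4) describe a sharp phase transition of this expected table in three dimensions.

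The obstacle in analyzing it is that the corner entry has a pole, which the parameters approach in the supercritical regime. We remove the pole by clearing one denominator. We then solve the equations at $n=\infty$, where they are elementary, and continue that solution to finite $n$.

Section 2 reviews earlier work. Section 3 sets up the model, and then states and proves the theorem. Section 4 computes the next term of the corner entry and treats multi-way tables.

## 2 Earlier work on 2-way and 3-way tables

For two-way tables, the expected table is known as the *typical table*. Barvinok (2010, Section 1.6) observed that its corner entry grows linearly for the margins $(3n,n,\dots,n)$. Dittmer, Lyu and Pak (2020, Lemma 5.1) proved the sharp transition with error terms. Lyu and Mukherjee (2024, Proposition 7.3) extended the two-way transition to other base measures.

The closest work is the proof sketch of Alexandr et al. (2024, Sections 4.3.4–4.3.5), which is the only argument for the three-way theorem that we know. After a reduction by symmetry to two unknowns $P$ and $Q$, it proceeds in three rounds of estimates: one for $Q$, one for $P$ below the threshold, and one for the corner entry above it. Each round proves a rough bound and substitutes it back to obtain an asymptotic formula.

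We keep the coordinates $P,Q$ and the plane-sum equations of that paper. The three rounds of estimates are replaced by a single $3\times3$ determinant. We also need no separate argument that a maximizer exists or is symmetric, because we construct one.

The device we use comes from interior-point optimization. There, a condition "$xy=0$ with exactly one factor positive", called *strict complementarity*, is perturbed to $xy=\mu$, and the solution is followed by the implicit function theorem (Fiacco and McCormick, 1968; Forsgren, Gill and Wright, 2002). Our contribution is to recognize the plane-sum equations as such a perturbation.

The only result we use without proof is the following textbook statement (Krantz and Parks, 2002, Chapter 2).

**Implicit function theorem.** Let $F(t,x)\in\mathbb R^3$ be real analytic near $(0,x_0)\in\mathbb R\times\mathbb R^3$. Suppose that $F(0,x_0)=0$ and $\det\partial_xF(0,x_0)\neq0$. Then there is a real analytic function $x(t)$, defined near $t=0$, with $x(0)=x_0$ and $F(t,x(t))=0$.

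## 3 3-way tables with prescribed plane sums

### 3.1 The geometric model and its likelihood

A *parameter* is a triple $\alpha,\beta,\gamma\in\mathbb R^n$ such that every $\theta_{ijk}=\alpha_i+\beta_j+\gamma_k$ is positive. It defines a random table $Y$ with independent entries, where

$$
\mathbb P(Y_{ijk}=m)=(1-e^{-\theta_{ijk}})\,e^{-m\theta_{ijk}}\quad(m=0,1,\dots),
\qquad
\mathbb E[Y_{ijk}]=\frac1{e^{\theta_{ijk}}-1}.
$$

A table $X$ has *plane sums* $(a,b,c)$ if $\sum_{j,k}X_{ijk}=a_i$, $\sum_{i,k}X_{ijk}=b_j$ and $\sum_{i,j}X_{ijk}=c_k$. A *maximum likelihood estimate* (MLE) for these plane sums is a parameter that maximizes

$$
\ell(\alpha,\beta,\gamma)=\sum_{i,j,k}\log(1-e^{-\theta_{ijk}})-\sum_i a_i\alpha_i-\sum_j b_j\beta_j-\sum_k c_k\gamma_k .
$$

This sign convention yields the likelihood equations of Alexandr et al. One may also require $\alpha,\beta,\gamma>0$, as they do. Nothing below changes, since the MLE we construct has positive coordinates.

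The next lemma is a standard fact about exponential families. We include its proof.

**Lemma 1.** Suppose that the expected table $W$ of some parameter has plane sums $(a,b,c)$. Then that parameter is an MLE, and every MLE has expected table $W$.

*Proof.* Since $W$ has plane sums $(a,b,c)$, every parameter satisfies

$$
\ell(\alpha,\beta,\gamma)=\sum_{i,j,k}\Big[\log(1-e^{-\theta_{ijk}})-W_{ijk}\,\theta_{ijk}\Big].
$$

The derivative of a summand in $\theta_{ijk}$ is $1/(e^{\theta_{ijk}}-1)-W_{ijk}$, which is strictly decreasing. So the summand is largest exactly when $\mathbb E[Y_{ijk}]=W_{ijk}$. The given parameter maximizes all summands at once. It is therefore an MLE, and any other MLE must also maximize every summand. $\square$

### 3.2 The plane-sum equations for the Barvinok margin

From now on, $a=b=c=(Bn^2,n^2,\dots,n^2)$. For $P,Q>1$, consider the parameter

$$
\alpha=\beta=\gamma=(\log P,\log Q,\dots,\log Q). \tag{1}
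$$

A cell with exactly $r$ indices equal to $1$ has mean

$$
z_r=\frac1{P^rQ^{3-r}-1},\qquad r=0,1,2,3.
$$

In each direction, the first plane of the expected table sums to $(n-1)^2z_1+2(n-1)z_2+z_3$. Every other plane sums to $(n-1)^2z_0+2(n-1)z_1+z_2$.

Put $t=1/n$, and regard the rescaled corner entry $u=t^2z_3$ as a third unknown. The expected table has the required plane sums whenever

$$
\begin{aligned}
(1-t)^2z_0+2t(1-t)z_1+t^2z_2&=1,\\
(1-t)^2z_1+2t(1-t)z_2+u&=B,\\
u\,(P^3-1)&=t^2 .
\end{aligned}\tag{2}
$$

The function $z_3$ does not appear in (2). Hence the system is real analytic in $(t,Q,P,u)$ near every point with $Q>1$ and $P\ge1$, including those with $P=1$.

### 3.3 Sharp phase transition in the expected table

Set

$$
B_c=\frac1{2^{2/3}-1},\qquad p=\frac{B^{-1}+1}{B_c^{-1}+1}=\frac{B^{-1}+1}{2^{2/3}},
$$

so that $p>1$ exactly when $B<B_c$. Throughout, $B>0$ is fixed and $n\to\infty$.

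**Theorem 2** (Alexandr et al., 2024). Let $B\ne B_c$. For all large $n$, an MLE for the plane sums $a=b=c=(Bn^2,n^2,\dots,n^2)$ exists, and all MLEs have the same expected table $Z$. The entry $Z_{ijk}$ depends only on how many of $i,j,k$ equal $1$.

**(i)** (Subcritical regime) If $B<B_c$, then

$$
\begin{aligned}
Z_{111}&=\frac1{p^3-1}+O(n^{-1}), & Z_{112}&=\frac1{2^{1/3}p^2-1}+O(n^{-1}),\\
Z_{122}&=\frac1{2^{2/3}p-1}+O(n^{-1}), & Z_{222}&=1+O(n^{-1}).
\end{aligned}
$$

**(ii)** (Supercritical regime) If $B>B_c$, then

$$
\begin{aligned}
Z_{111}&=(B-B_c)n^2+O(n), & Z_{112}&=\frac1{2^{1/3}-1}+O(n^{-1}),\\
Z_{122}&=\frac1{2^{2/3}-1}+O(n^{-1}), & Z_{222}&=1+O(n^{-1}).
\end{aligned}
$$

*Proof.* At $t=0$, system (2) reads

$$
z_0=1,\qquad z_1+u=B,\qquad u(P^3-1)=0 .
$$

The first equation holds at $Q=2^{1/3}$. For this $Q$, the function $z_1=1/(2^{2/3}P-1)$ equals $B$ at $P=p$ and equals $B_c$ at $P=1$. So a solution is

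$$
(Q_0,P_0,u_0)=
\begin{cases}
(2^{1/3},\;p,\;0) & \text{if } B<B_c,\\
(2^{1/3},\;1,\;B-B_c) & \text{if } B>B_c .
\end{cases}\tag{3}
$$

In both cases, one of $u_0$ and $P_0^3-1$ is positive and the other is zero. Since $\partial_Qz_0<0$ and $\partial_Pz_1<0$, the Jacobian determinant with respect to $(Q,P,u)$ at this point is

$$
\det\begin{pmatrix}
\partial_Qz_0&0&0\\
\partial_Qz_1&\partial_Pz_1&1\\
0&3u_0P_0^2&P_0^3-1
\end{pmatrix}
=|\partial_Qz_0|\,\Big(|\partial_Pz_1|\,(P_0^3-1)+3u_0P_0^2\Big)>0 .
$$

By the implicit function theorem, (3) extends to an analytic solution $(Q(t),P(t),u(t))$ of (2) near $t=0$.

Take $t=1/n$ with $n$ large. By continuity, $Q>1$ and one of $u$ and $P^3-1$ is positive. Their product is $t^2>0$, so both are positive, and hence $P>1$. Thus (1) is a parameter whose expected table has the required plane sums. By Lemma 1, it is an MLE and every MLE has this expected table. Therefore

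$$
Z_{222}=z_0,\qquad Z_{122}=z_1,\qquad Z_{112}=z_2,\qquad Z_{111}=z_3=n^2u .
$$

Along our solution, $z_0,z_1,z_2$ and $u$ are analytic at $t=0$. So is $z_3$ when $B<B_c$, because then $P_0>1$. Each of these functions equals its value at the point (3) plus $O(t)$, which gives (i) and (ii). $\square$

## 4 Consequences and next steps

### 4.1 Further terms of the expansion

The proof shows that, for large $n$, each entry of $Z$ is a convergent power series in $1/n$, multiplied by $n^2$ in the case of the supercritical corner. The coefficients are found by differentiating (2).

For example, Alexandr et al. write the corner error in (ii) as $-O(n)$, and we can confirm that it is negative. Let $B>B_c$, and let primes denote derivatives at $t=0$. The three equations of (2) give

$$
z_0'=2(1-B_c),\qquad u'=2B_c-\frac{2}{2^{1/3}-1}-z_1',\qquad P'=0 .
$$

Because $P'=0$, we have $z_r'=-(3-r)\,z_r(1+z_r)\,Q'/Q_0$ for $r=0,1$. It follows that $z_1'=\tfrac13B_c(1+B_c)\,z_0'=-\tfrac23B_c(B_c^2-1)$. Hence

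$$
Z_{111}=(B-B_c)n^2-\kappa n+O(1),\qquad
\kappa=\frac2{2^{1/3}-1}-\frac23B_c(B_c^2+2)\approx2.135 .
$$

The first term of $\kappa$ exceeds $6$ because $2^{1/3}<4/3$. The subtracted term is below $6$ because $B_c<7/4$. So $\kappa>0$.

### 4.2 Multi-way tables

Fix $d\ge2$, and consider $d$-way tables with one-dimensional margins $(Bn^{d-1},n^{d-1},\dots,n^{d-1})$ in each direction. Put $z_r=1/(P^rQ^{d-r}-1)$ and $w_r=\binom{d-1}{r}t^r(1-t)^{d-1-r}$. System (2) becomes

$$
\sum_{r=0}^{d-1}w_rz_r=1,\qquad \sum_{r=0}^{d-2}w_rz_{r+1}+u=B,\qquad u(P^d-1)=t^{d-1}.
$$

At $t=0$, this reads $z_0=1$, $z_1+u=B$ and $u(P^d-1)=0$. The proof of Theorem 2 applies with

$$
Q_0=2^{1/d},\qquad B_c=\frac1{2^{(d-1)/d}-1},\qquad p=\frac{B^{-1}+1}{2^{(d-1)/d}},
$$

and with $(0,\ du_0P_0^{d-1},\ P_0^d-1)$ as the last row of the Jacobian. The corner entry is therefore $1/(p^d-1)+O(n^{-1})$ for $B<B_c$, and $(B-B_c)n^{d-1}+O(n^{d-2})$ for $B>B_c$. For $d=2$, this recovers the known threshold $1+\sqrt2$.

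### 4.3 Remaining questions

Like the original statement, Theorem 2 excludes $B=B_c$. At that value $u_0=P_0^3-1=0$, so the threshold is exactly where the determinant vanishes. Alexandr et al. ask for a description of the transitions when the margins take three or more values. Can all of these be located in the same way, as failures of strict complementarity in the equations at $n=\infty$?
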